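\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{proposition}[theorem]{\bf Proposition}
\newtheorem{corollary}[theorem]{\bf Corollary}
\newtheorem{example}[theorem]{\bf Example}
\newenvironment{proof}{\noindent{\em Proof:}}{\quad\hfill$\Box$\vspace{2ex}}
\def\bR{{\mathbb R}}
\def\bZ{{\mathbb Z}}
\def\bx{{\bf x}}
\def\cI{{\mathcal I}}
\def\cJ{{\mathcal J}}
\newcommand{\jb}[1]{\langle #1\rangle}

\begin{document}
\title{\bf The Complexity of Kernel Learning with the $\ell^p$ Coefficient Norms: Free Centers Are Easier than Sample Centers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the global solution of the non-convex learning problem in reproducing kernel quasi-Banach spaces with $\ell^p$ coefficient quasi-norms, $0<p<1$. In fixed dimension, for a class of kernels containing the Gaussians and the sufficiently decaying inverse multiquadrics, we solve the problem over the whole space up to a polylogarithmic factor in polynomial time, and up to a factor $1+\varepsilon$ in quasi-polynomial time. These results hold for general convex losses and require no separation, incoherence, or randomness of the data. For the Gaussian kernel they extend to $p=0$. In contrast, once the centers are restricted to the sampling points, the Gaussian problem in the plane is NP-hard to approximate within any polylogarithmic factor. Thus the reduction suggested by the linear representer theorem turns an approximable problem into an inapproximable one. Finally, the polynomial-time algorithm attains, up to logarithms, the minimax learning rate $n^{-2/(2+p)}$ over arbitrary designs, whereas $\ell^1$ regularization cannot do better than $n^{-2/3}$.
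\end{abstract}

\section{Introduction}

A kernel method represents the learned function as a linear combination of kernel functions, and a short combination is cheaper to store, evaluate, and interpret. A standard way to obtain one is to penalize the coefficients. The $\ell^1$ penalty leads to the reproducing kernel Banach spaces of Song, Zhang, and Hickernell \cite{SZH}. Penalties with $0<p<1$ promote sparsity more strongly \cite{FL,SHFS}, and related quasi-Banach spaces arise from deep networks \cite{OP}.

Wang, Song, and Zhang \cite{WSZ} recently constructed the reproducing kernel quasi-Banach space (RKQBS) $B_p$ of expansions $f=\sum_ta_tK(t,\cdot)$ with $\|f\|_{B_p}=\|a\|_p$. Given a loss $V$ depending on the values at $x_1,\dots,x_n$, they considered
\begin{equation}\label{eq:J}
J(f):=V(f)+\mu\|f\|_{B_p}^p
\end{equation}
and proved that $J$ has a minimizer with at most $n$ centers. Since these centers are unknown, they sought linear and relaxed representer theorems, which replace $B_p$ by the sample span $S^{\bx}={\rm span}\{K(x_j,\cdot)\}$ for the sake of tractability. Their experiments apply a proximal gradient method on $S^{\bx}$. This leaves a basic question: can either problem be solved globally, even approximately?

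The available theory does not answer it. For general matrices, $\ell^p$ minimization and $\ell^p$ regularized least squares are NP-hard \cite{CGWY,GJY}, and sparsest solutions are hard to approximate \cite{AK,ABSS}. These reductions use matrices that do not come from a fixed kernel in a fixed dimension. Positive results require restricted isometry or restricted eigenvalue conditions \cite{FL,ZZ}, which fail when two centers are close. The learning rates of \cite{SHFS} concern global minimizers, whose computation is the point at issue.

The purpose of this paper is to answer the question for the Gaussian kernel, with algorithms that also cover other analytic kernels. Fix the dimension $d$.
\begin{enumerate}
\item {\bf Free centers are tractable} (Theorem~\ref{thm:main} and Corollary~\ref{cor:reg}). For arbitrary data one can compute a finite expansion $\hat f$ with
\begin{equation}\label{eq:relaxed}
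V(\hat f)+\mu\|\hat f\|_{B_p}^p\le\inf_{f\in B_p}\bigl\{V(f)+\beta\mu\|f\|_{B_p}^p\bigr\}+\delta .
\end{equation}
The factor $\beta$ is polylogarithmic for a polynomial-time algorithm, and equals $1+\varepsilon$ for a quasi-polynomial one.
\item {\bf Sample centers are not} (Theorem~\ref{thm:hard}). For the Gaussian kernel and $d\ge2$, it is NP-hard to approximate $\min_{S^{\bx}}J$ within any polylogarithmic factor. Unless NP has quasi-polynomial algorithms, even the factor $2^{(\log n)^{1-\eta}}$ is out of reach in quasi-polynomial time.
\item {\bf The computed solution learns optimally} (Theorem~\ref{thm:rate}). It attains the minimax rate on the unit ball of $B_p$ up to logarithms, and $\ell^1$ regularization does not.
\end{enumerate}
Inequality \eqref{eq:relaxed} has the form of the relaxed representer theorem of \cite{SZH,WSZ}, with the minimizer over $S^{\bx}$ replaced by a function that can be computed. We also show that the second statement requires $d\ge2$, and that minimization over $B_p$ to inverse polynomial accuracy is NP-hard. To our knowledge, these are the first global approximation guarantees for $\ell^p$ kernel regularization without assumptions on the data.

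The algorithms rest on one property. With free centers, a kernel expansion can be multiplied by a slowly varying window and re-expanded, with exponentially small uniform error, at a polylogarithmic cost. Local solutions can therefore be glued together whatever the data are. Gluing by a partition of unity is classical \cite{BM,Wendland}, and the factor $1+\varepsilon$ uses the shifting technique of \cite{Baker,HM}. The closest algorithmic result that we know is that of Liu, Li, and Moitra \cite{LLM}, who learn univariate Gaussian mixture densities with a polylogarithmic excess of components. The lower bound exploits what sample centers cannot do. A tight cluster of samples measures a derivative, but centers in that cluster cannot change the derivative without huge coefficients.

The results have limits. The exponents depend on $d$ and $p$ and are not optimized. Kernels of finite smoothness, such as the Laplacian kernel, are not covered. We do not know whether a constant factor is possible in polynomial time.

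Section 2 fixes the setting. Section 3 proves the localization property, and Section 4 derives the algorithms. Section 5 contains the hardness results, and Section 6 the learning rates.

\section{RKQBSs with $\ell^p$ Norms and Their Learning Problems}

This section states the assumptions on the kernel and the loss, and proves a sparsification lemma. Write $|x|$ for the Euclidean norm, $\jb{x}=1+|x|$, and $\widehat g(\xi)=\int g(x)e^{-ix\cdot\xi}dx$. The dimension, the kernel, and the rational number $p$ are fixed. Positive constants $C,c$ may depend on them and may change between occurrences.

\subsection{Kernels}

Let $K(t,x)=\Phi(x-t)$ on $\bR^d$, where $\Phi$ is real, even, and continuous, with $\Phi(0)=1$. Put $\varphi=\widehat\Phi$. For $0<p<1$ we assume:
\begin{description}
\item[(A1)] $|\Phi(x)|\le C\jb{x}^{-\alpha}$ for some $\alpha$ with $\alpha p>d$.
\item[(A2)] $0<\varphi(\xi)\le Ce^{-c|\xi|}$ for all $\xi$.
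\item[(A3)] For $|\xi|\ge1$, $\varphi$ is smooth and $|\partial^\gamma\log\varphi(\xi)|\le C_\gamma|\xi|$ for every multi-index $\gamma\ne0$.
\end{description}
By (A2), $\Phi$ is Lipschitz and $|\Phi|\le1$. Set $Ta=\sum_ta_tK(t,\cdot)$. Since $\varphi>0$, the map $T$ is injective on $\ell^p(\bR^d)$, and $B_p$ is its range with $\|Ta\|_{B_p}=\|a\|_p$; see \cite{WSZ}. We often use that $\|\cdot\|_p^p$ is subadditive and that $\|a\|_1\le\|a\|_p$.

\begin{example}[Gaussian Kernel]
The function $\Phi(x)=e^{-|x|^2}$ satisfies (A1)--(A3) for every $0<p<1$. For this kernel we also allow $p=0$, with $0^0=0$, so that $\|a\|_0^0$ counts the nonzero coefficients.
\end{example}

\begin{example}[Inverse Multiquadric Kernel]
The function $\Phi(x)=(1+|x|^2)^{-\nu}$ satisfies (A1)--(A3) when $2\nu p>d$. Indeed, the integral formula for the modified Bessel function gives
\[
\varphi(\xi)=C|\xi|^{2\nu-d}\int_1^\infty e^{-|\xi|u}(u^2-1)^{\nu-(d+1)/2}\,du .
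\]
The radial derivatives of the logarithm of the integral are, up to sign, cumulants of a probability measure whose moments are bounded for $|\xi|\ge1$.
\end{example}

As the sampling points are arbitrary, rescaling them covers every bandwidth with the same constants.

\subsection{Losses and computation}

Let $x_1,\dots,x_n\in\bR^d$, with repetitions allowed, and
\[
V(f)=\frac1n\sum_{j=1}^nL_j(f(x_j)).
\]
We assume that each $L_j:\bR\to[0,\infty)$ is convex, with
\begin{equation}\label{eq:loss}
L_j(0)\le1,\qquad |L_j(u)-L_j(v)|\le(2+|u|+|v|)|u-v|.
\end{equation}
This covers the square loss $(u-y_j)^2$ and the absolute, hinge, and logistic losses when $|y_j|\le1$.

Inputs are rational, and we assume that $\Phi$ and $L_j$ can be evaluated to $s$ digits in time polynomial in $s$. Running times omit a factor polynomial in the input length. All tolerances below leave room for rounding, so we describe the algorithms with exact values.

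\subsection{Sparsification}

\begin{lemma}\label{lem:sparse}
Let $\Omega$ be a cube of side $s\ge1$ and let $\Lambda\ge2$. There are $D\le C(s\Lambda)^d$ and functions $g_k,q_k$ such that
\begin{equation}\label{eq:rank}
\Bigl|K(t,x)-\sum_{k=1}^Dg_k(x)q_k(t)\Bigr|\le e^{-\Lambda},\qquad x\in\Omega,\ t\in\bR^d.
\end{equation}
Consequently, for every finitely supported $a$ and every weight $W\ge0$, there is $a'$ supported on at most $D+1$ points of the support of $a$ such that
\[
\|a'\|_1=\|a\|_1,\qquad\sum_tW(t)|a'_t|^p\le\sum_tW(t)|a_t|^p,\qquad
\sup_\Omega|Ta-Ta'|\le2e^{-\Lambda}\|a\|_1.
\]
If $a$ is supported in $\Omega$, then $a'$ can be chosen so that the last bound holds on $\bR^d$.
\end{lemma}
\begin{proof}
By (A2), $\|\partial^\gamma\Phi\|_\infty\le C^{|\gamma|+1}\gamma!$. Divide $\Omega$ into cubes of a small fixed side and expand in $x$ to degree $C\Lambda$ on each. This gives \eqref{eq:rank}.

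Consider the vectors $a'$ on the support of $a$ with $a'_ta_t\ge0$, $\|a'\|_1=\|a\|_1$, and $\sum_ta'_tq_k(t)=\sum_ta_tq_k(t)$ for all $k$. They form a polytope containing $a$, whose vertices have at most $D+1$ nonzero entries. The weighted cost is concave on this polytope, so some vertex costs no more than $a$. For the last assertion, interchange $x$ and $t$ in \eqref{eq:rank}.
\end{proof}

\section{Localization of Kernel Expansions}

This section constructs a partition of unity whose members act on kernel expansions at a small cost. Fix an integer $\Lambda\ge2$, which will be the logarithm of the required precision. Put $N=C_1\Lambda^2$, with a large integer constant $C_1$, and $h=8\Lambda N$.

Convolve the indicator of $[-h/2,h/2]$ with $N$ copies of the uniform probability density on $[-4\Lambda,4\Lambda]$, and let $\theta$ be the $d$-fold tensor product of the result. Then $\theta\ge0$ is supported in $[-h,h]^d$, and the translates $\theta_i=\theta(\cdot-hi)$, $i\in\bZ^d$, sum to one. In each coordinate, a derivative of order $|\gamma|\le N$ leaves at least $N-|\gamma|$ sinc factors of $\widehat\theta$ undifferentiated. Hence
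\begin{equation}\label{eq:theta}
|\partial^\gamma\widehat\theta(\eta)|\le h^{d+|\gamma|}\min\bigl\{1,(4\Lambda|\eta|_\infty)^{-(N-|\gamma|)}\bigr\}.
\end{equation}

\begin{lemma}[Localization]\label{lem:loc}
There are constants $\kappa>0$ and $b>d$ with the following property. For every $\Lambda$ there are an explicit set $U$ of at most $e^{C\Lambda}$ points, numbers $0\le E_u\le C\Lambda^C$ for $u\in U$, and a weight $w:\bR^d\to[0,1]$ with
\[
\sum_{u\in U}E_u^p\le R:=C\Lambda^\kappa,\qquad w(t)^p\le C\jb{t/h}^{-b},
\]
such that for every $t\in\bR^d$ some $a\in\bR^U$ satisfies
\[
|a_u|\le E_uw(t),\qquad \|\theta K(t,\cdot)-Ta\|_{L^\infty(\bR^d)}\le Ce^{-c\Lambda}.
\]
\end{lemma}
\begin{proof}
In this proof, $\lesssim$ hides a factor $C\Lambda^C$. Suppose first that $p>0$. Put $G=\theta K(t,\cdot)$ and $A=\lceil\alpha\rceil$. Fix a smooth even function $\chi$, with $0\le\chi\le1$, that equals one on $[-1,1]^d$ and vanishes outside $[-2,2]^d$.

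{\em Step 1.} We claim that
\begin{equation}\label{eq:ratio}
|\partial^\gamma\widehat G(\xi)|\lesssim\jb{t}^{-\alpha}\varphi(\xi),\qquad|\xi|_\infty\le2\Lambda,\quad|\gamma|\le A.
\end{equation}
For $|\xi|_\infty\le4$ this follows from $\|x^\gamma G\|_{L^1}\lesssim\jb{t}^{-\alpha}$ and $\varphi>0$. For $|\xi|_\infty>4$, write $x^\gamma\theta=\psi_1+\psi_2$, where $\widehat{\psi_1}=\chi(\Lambda\,\cdot)\,\widehat{x^\gamma\theta}$.

Integration by parts and \eqref{eq:theta} give $|\psi_2(x)|\lesssim4^{-N}\jb{x}^{-A}$, so that $\|\psi_2K(t,\cdot)\|_{L^1}\lesssim4^{-N}\jb{t}^{-\alpha}$. By (A3), $\varphi(\xi)\ge e^{-C\Lambda^2}$, which is at least $4^{-N}$ if $C_1$ is large. The contribution of $\psi_1$ is
\[
(2\pi)^{-d}\int_{|\eta|_\infty\le2/\Lambda}\widehat{\psi_1}(\eta)\varphi(\xi-\eta)e^{-it\cdot(\xi-\eta)}\,d\eta .
\]
Here $|\xi||\eta|\le C$. Thus (A3) shows that $\varphi(\xi-\eta)$ and its derivatives of order at most $A$ are $\lesssim\varphi(\xi)$. Integrating by parts $A$ times proves \eqref{eq:ratio}.

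{\em Step 2.} Define the real function $m$ by $\widehat m=\chi(\cdot/\Lambda)\widehat G/\varphi$. We claim that
\begin{equation}\label{eq:m}
|m(x)|\lesssim\jb{t}^{-\alpha}\jb{x}^{-\alpha}.
\end{equation}
By \eqref{eq:ratio} and (A3), the derivatives of $(1-\chi)\widehat m$ of order at most $A$ are $\lesssim\jb{t}^{-\alpha}$. This gives \eqref{eq:m} for that part of $m$. The other part is $G*v$ with $\widehat v=\chi/\varphi$. It therefore suffices to show that $\|v\|_*:=\sup_x\jb{x}^\alpha|v(x)|$ is finite.

This is a weighted Wiener lemma, and we recall the argument of \cite{Brandenburg}. As $\alpha>d$, a multiple of $\|\cdot\|_*$ is a Banach algebra norm for convolution, and $\|g*g\|_*\le C\|g\|_*\|g\|_{L^1}$. Applying this to convolution powers shows that the spectral radius of $g$ for $\|\cdot\|_*$ is at most its spectral radius in $L^1$, namely $\max|\widehat g|$. Take $\widehat g=\chi(\cdot/2)(1-\varphi/\|\varphi\|_\infty)$. Then $\|g\|_*<\infty$ by (A1), $\max|\widehat g|<1$, and $\widehat v=\|\varphi\|_\infty^{-1}\chi\sum_{k\ge0}\widehat g^{\,k}$. Hence $\|v\|_*<\infty$.

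{\em Step 3.} The Fourier transform of $G-\Phi*m$ is $(1-\chi(\cdot/\Lambda))\widehat G$, and $|\widehat G|\le|\widehat\theta|*\varphi$. By (A2) and \eqref{eq:theta},
\[
\|G-\Phi*m\|_\infty\le\|\widehat\theta\|_{L^1}\int_{|\xi|_\infty\ge\Lambda-1}\varphi+\|\varphi\|_{L^1}\int_{|\eta|_\infty\ge1}|\widehat\theta|\lesssim e^{-c\Lambda}.
\]
Put $a_u=\Lambda^{-d}m(u)$ for $u\in\Lambda^{-1}\bZ^d$. Poisson summation gives
\[
\widehat{Ta}(\xi)=\varphi(\xi)\sum_{k\in\bZ^d}\widehat m(\xi-2\pi\Lambda k).
\]
The terms with $k\ne0$ have disjoint supports in $|\xi|_\infty\ge4\Lambda$, and $|\widehat m|\lesssim1$. Hence $\|Ta-\Phi*m\|_\infty\lesssim e^{-c\Lambda}$. By \eqref{eq:m}, deleting the centers with $|u|_\infty>2^\Lambda$ adds an error $\lesssim2^{-(\alpha-d)\Lambda}$. Let $U$ consist of the remaining centers, and take
\[
E_u=C\Lambda^C\jb{u}^{-\alpha},\qquad w(t)=\jb{t}^{-\alpha},\qquad b=\alpha p.
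\]
Since $\alpha p>d$, we have $\sum_uE_u^p\lesssim1$. Powers of $\Lambda$ in the error are absorbed by decreasing $c$.

{\em Step 4.} Now let $p=0$ and $\Phi(x)=e^{-x\cdot x}$. Let $w$ be the indicator of $[-2h,2h]^d$. If $w(t)=0$, take $a=0$. Otherwise write $\theta$ as an inverse Fourier integral. By \eqref{eq:theta}, the frequencies $|\eta|_\infty>1/\Lambda$ contribute $\lesssim4^{-N}$, and $\|\widehat\theta\|_{L^1}\lesssim1$. For the other frequencies,
\[
e^{i\eta\cdot x}\Phi(x-t)=e^{i\eta\cdot t-|\eta|^2/4}\,\Phi(x-z),\qquad z=t+i\eta/2 .
\]
Let $k\in\bZ^d$ be nearest to $t$. Interpolate $\zeta\mapsto\Phi(x-\zeta)$ on the tensor grid of $\Lambda^d$ Chebyshev nodes in $k+[-1,1]^d$, and evaluate at $z$. Each coordinate of $z-k$ lies in the Bernstein ellipse of parameter $1+C/\Lambda$, so the Lagrange polynomials are bounded by $C$ at $z$. The interpolated function is entire, and is bounded on each fixed product of ellipses uniformly in $x$. The error at $z$ is therefore $\lesssim e^{-\Lambda}$. Integration in $\eta$ gives coefficients $\lesssim1$. Let $U$ be the union of these grids over $|k|_\infty\le2h$. It has $\lesssim1$ points, as required.
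\end{proof}

\section{Approximation Schemes with Free Centers}

This section proves the algorithmic results. We first treat a budget constraint on the coefficients, which includes $p=0$, and then deduce the statement for regularized learning.

\begin{theorem}\label{thm:main}
Let $0<p<1$ and assume (A1)--(A3), or let $p=0$ and let $K$ be Gaussian. Given any sampling points, losses satisfying \eqref{eq:loss}, and numbers $P\ge0$, $B\ge1$, and $\delta,\varepsilon\in(0,1)$, put $Z=n+B+1/\delta$. One can compute a finitely supported $\hat a$ such that
\[
\|\hat a\|_p^p\le\beta P+\delta,\qquad
V(T\hat a)\le\inf\bigl\{V(Ta):\|a\|_p^p\le P,\ \|a\|_1\le B\bigr\}+\delta,
\]
\begin{enumerate}
\item[(i)] with $\beta=C(\log Z)^\kappa$, in time $Z^C$;
\item[(ii)] with $\beta=1+\varepsilon$, in time $\exp\bigl(C(\varepsilon^{-1}\log Z)^C\bigr)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\Lambda=\lceil C_2\log Z\rceil$ in Lemma~\ref{lem:loc}, with $R\ge1$. Call a quantity {\em negligible} if it is at most $Z^Ce^{-c\Lambda}$, with $C,c$ independent of $C_2$. For large $C_2$, the negligible errors below add up to at most $\delta/4$. By \eqref{eq:loss}, a negligible change in sample values bounded by $B$ has a negligible effect on the loss.

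{\em Discretization.} Let $\cI$ be the set of $i$ such that $\theta_i(x_j)>0$ for some $j$. Then $|\cI|\le2^dn$, and $\sum_{i\in\cI}\theta_i=1$ at the samples. For $Q\subseteq\bZ^d$, put
\[
\theta_Q=\sum_{i\in Q\cap\cI}\theta_i,\qquad V_Q(g)=\frac1n\sum_j\theta_Q(x_j)L_j(g(x_j)),
\]
\[
\Gamma_Q=\{t\in2^{-\Lambda}\bZ^d:|t-hi|_\infty\le2^\Lambda\mbox{ for some }i\in Q\cap\cI\}.
\]
Fix a competitor $a$ with $\|a\|_p^p\le P$ and $\|a\|_1\le B$. Move each center to a nearest point of $2^{-\Lambda}\bZ^d$ and merge coinciding centers. Both constraints are preserved and $Ta$ changes negligibly, so we assume that $a$ lives on this grid. Let $a^Q$ be its restriction to $\Gamma_Q$. By the decay of $\Phi$, $Ta-Ta^Q$ is negligible on the support of $\theta_Q$. For every partition of $\bZ^d$ into blocks $Q$ we thus have
\begin{equation}\label{eq:split}
\sum_QV_Q(Ta^Q)\le V(Ta)+\mbox{negligible}.
\end{equation}
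Here and below, only blocks meeting $\cI$ are used. Both algorithms combine the following three operations.

{\em Gluing.} Given one function $g_Q$ for each block, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
V\Bigl(\sum_Q\theta_Qg_Q\Bigr)\le\sum_QV_Q(g_Q).
\end{equation}

{\em Re-expansion.} Put $w_i(t)=w(t-hi)$ and $N_i(v)=\sum_tw_i(t)|v_t|$. Let $\|v\|_1\le B$. By Lemma~\ref{lem:loc} and linearity, there is $v'$ on $hi+U$ with $|v'_{hi+u}|\le E_uN_i(v)$ such that $Tv'-\theta_iTv$ is negligible at every sample. These conditions form a linear program of size $Z^C$, so such a $v'$ can be computed. It satisfies
\begin{equation}\label{eq:price}
\|v'\|_p^p\le RN_i(v)^p\le R\sum_tw_i(t)^p|v_t|^p.
\end{equation}
If $i(t)$ denotes a point of $\bZ^d$ nearest to $t/h$, then
\begin{equation}\label{eq:w}
w_i(t)^p\le C\jb{i-i(t)}^{-b}.
\end{equation}

{\em Selection.} Suppose that each block has a finite list of candidates $v$ with $\|v\|_1\le B$, each carrying a price. Round their losses $V_Q(Tv)$ down to multiples of $\delta/(4|\cI|)$. The total rounded loss takes at most $Z^C$ values, and dynamic programming over the blocks finds the least total price for each value. We can therefore select one candidate per block, within a given total price, with a total loss within $\delta/4$ of the best possible.

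{\em Proof of (i).} Use singleton blocks and put $\eta=\delta/(4R|\cI|)$. For each $i\in\cI$ and each multiple $\rho$ of $\eta$ in $[0,B+1]$, solve
\[
\min\bigl\{V_{\{i\}}(Tv):v\in\bR^{\Gamma_{\{i\}}},\ \|v\|_1\le B,\ N_i(v)^p\le\rho\bigr\}
\]
to accuracy $\eta$. This is the minimization of a Lipschitz convex function over a polytope, and it takes time $Z^C$ \cite{GLS}. List the solution with the price $R\rho$. By subadditivity and \eqref{eq:w},
\[
\sum_iN_i(a^{\{i\}})^p\le\sum_t|a_t|^p\sum_iw_i(t)^p\le C_0P.
\]
Rounding each $N_i(a^{\{i\}})^p$ up to a multiple of $\eta$ gives a selection of total price at most $C_0RP+\delta/4$. By \eqref{eq:split}, its total loss is at most $V(Ta)+\delta/4+{}$negligible.

Now select candidates $v^i$ within the total price $C_0RP+\delta$. Re-expand each $\theta_iTv^i$, and let $\hat a$ be the sum of the results. Then \eqref{eq:price} and \eqref{eq:jensen} prove (i) with $\beta=C_0R$.

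{\em Proof of (ii).} Partition $\bZ^d$ into cubes of side $M$, shifted by $(s,\dots,s)$, where $0\le s<M$. For a block $Q$, put $\sigma_{Q,i}(t)={\bf1}_Q(i)-{\bf1}_Q(i(t))$. At the samples,
\[
\theta_QTv=\sum_{t:\,i(t)\in Q}v_tK(t,\cdot)+\sum_{i\in\cI}\theta_iT(\sigma_{Q,i}v).
\]
Keep the first sum and re-expand the terms of the second. By \eqref{eq:price}, the coefficient cost of the result is at most
\[
\Pi_Q(v):=\sum_tW_Q(t)|v_t|^p,\qquad
W_Q(t):={\bf1}_Q(i(t))+R\sum_{i\in\cI}|\sigma_{Q,i}(t)|\,w_i(t)^p.
\]
The sum $\sum_Q|\sigma_{Q,i}(t)|$ is at most $2$, and it vanishes if $i$ and $i(t)$ lie in the same block. The fraction of shifts that separate them is at most $\min\{1,|i-i(t)|_1/M\}$. This is at most $(|i-i(t)|_1/M)^\vartheta$ with $\vartheta=\min\{1,(b-d)/2\}$. By \eqref{eq:w}, the mean of $\sum_QW_Q(t)$ over the shifts is at most $1+CRM^{-\vartheta}$. Choose $M=\lceil(CR/\varepsilon)^{1/\vartheta}\rceil$. Then some shift satisfies
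\begin{equation}\label{eq:shift}
\sum_Q\Pi_Q(a^Q)\le(1+\varepsilon)P.
\end{equation}

The support of $\theta_Q$ lies in a cube of side $(M+1)h$. Let $D\le C(Mh\Lambda)^d$ be the corresponding number in Lemma~\ref{lem:sparse}. As candidates for $Q$, list all $v$ on $\Gamma_Q$ with $\|v\|_1\le B$ and with at most $D+1$ nonzero entries, each a multiple of $2^{-\Lambda}/(D+1)$. Give $v$ the price $\Pi_Q(v)$. There are at most $(Z^CD)^{D+1}$ candidates.

Apply Lemma~\ref{lem:sparse} to $a^Q$ with the weight $W_Q$, and round the entries toward zero. This produces a candidate of price at most $\Pi_Q(a^Q)$ whose values on the support of $\theta_Q$ differ negligibly from those of $Ta^Q$. For each shift, select within the total price $(1+\varepsilon)P+\delta$, glue, and re-expand. Return the result with the least loss. By \eqref{eq:split}, \eqref{eq:jensen}, and \eqref{eq:shift}, it has the required properties. The time bound follows from $D\le C(\Lambda/\varepsilon)^C$.
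\end{proof}

For $p=0$, part (ii) says that the training error of the best network of $P$ Gaussians with polynomially bounded coefficients can be matched, up to $\delta$, by about $(1+\varepsilon)P$ Gaussians in quasi-polynomial time. For $p>0$ the bound on $\|a\|_1$ is automatic.

\begin{corollary}\label{cor:reg}
Let $0<p<1$, assume (A1)--(A3) and \eqref{eq:loss}, and let $\mu,\delta\in(0,1]$. Put $Z=3n/(\mu\delta)$. A finite expansion satisfying \eqref{eq:relaxed} can be computed with $\beta=C(\log Z)^\kappa$ in time $Z^C$, and with $\beta=1+\varepsilon$ in time $\exp(C(\varepsilon^{-1}\log Z)^C)$.
\end{corollary}
\begin{proof}
Since $V(0)\le1$, only competitors with $\mu\|a\|_p^p\le1$ matter, and these have $\|a\|_1\le B:=\mu^{-1/p}$. Apply Theorem~\ref{thm:main} with accuracy $\delta'$ for all multiples $P$ of $\delta'$ in $[0,1+1/\mu]$, and return the result with the least $J$. This gives \eqref{eq:relaxed} with additive error $(\beta+2)\delta'$. Take $\delta'=cZ^{-2}$.
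\end{proof}

In particular, consider the square loss with
\begin{equation}\label{eq:normal}
1/n\le\max_j|y_j|\le1,\qquad1/n\le\mu\le1.
\end{equation}
Either $\|f\|_{B_p}\ge1/(2n)$ or some residual is at least $1/(2n)$, so $J\ge1/(4n^3)$. The error $\delta$ can then be absorbed into the factor. Hence $\inf_{B_p}J$ can be approximated within $C(\log 3n)^\kappa$ in polynomial time, and within $1+\varepsilon$ in quasi-polynomial time.

\section{Hardness Results for the Gaussian Kernel}

This section shows that both conclusions fail on the sample span, and that the factor $\beta$ cannot be removed with free centers. Throughout, $0<p<1$, the kernel is Gaussian, and the loss is the square loss.

\subsection{Sparse solutions of linear systems}

A label cover instance consists of a bipartite multigraph with edge set $E$, an alphabet, and a map $\pi_e$ between labels for each edge $e$. A labeling satisfies $e$ if $\pi_e$ sends the label of its left endpoint to that of its right endpoint. The value is the largest fraction of edges that can be satisfied. We use two known results for instances of size $m$.
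\begin{description}
\item[(H1)] For every $A>0$, it is NP-hard to distinguish value $1$ from value at most $(\log m)^{-A}$ \cite{DS}.
\item[(H2)] For every $\eta\in(0,1)$, distinguishing value $1$ from value at most $2^{-(\log m)^{1-\eta}}$ is NP-hard under quasi-polynomial reductions \cite{ALMSS,Raz}.
\end{description}
The next lemma adapts the approach of \cite{ABSS} to $\ell^p$ and to inexact equations.

\begin{lemma}\label{lem:linear}
From a label cover instance one can compute in polynomial time a matrix $\mathrm A\in\{0,\pm1\}^{m\times m}$, a vector $g\in\{0,1\}^m$, and an integer $1\le k\le m$ such that:
\begin{enumerate}
\item If the value is $1$, then $\mathrm Az=g$ for some $z\in\{0,1\}^m$ with $\|z\|_p^p=k$.
\item If $\|\mathrm Az-g\|_\infty\le(2m)^{-C}$ and $\|z\|_p^p\le Gk$ for some $z\in\bR^m$ and $1\le G\le m$, then the value is at least $(2G)^{-C}$.
\end{enumerate}
\end{lemma}
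\begin{proof}
Take $k=|E|$. Introduce a variable $z_{e,l}$ for each edge and label, and abbreviate $\zeta_{e,l'}=\sum_{\pi_e(l)=l'}z_{e,l}$. Require $\sum_{l'}\zeta_{e,l'}=1$. Require also $z_{e,l}=z_{e',l}$ when $e,e'$ share their left endpoint, and $\zeta_{e,l'}=\zeta_{e',l'}$ when they share their right endpoint. Pad the system with zeros to make it square. Indicators of a satisfying labeling prove the first assertion.

For the second, call $e$ good if $\sum_l|z_{e,l}|^p\le2G$. At least half of the edges are good, and good edges also satisfy $\sum_{l'}|\zeta_{e,l'}|^p\le2G$. We use $\|u\|_1\le\|u\|_\infty^{1-p}\|u\|_p^p$ twice. Each good edge has a label $l'$ with $|\zeta_{e,l'}|\ge s_1:=(4G)^{-1/(1-p)}$, and then a label $l\in\pi_e^{-1}(l')$ with $|z_{e,l}|\ge s:=(s_1/2G)^{1/(1-p)}$.

For each vertex on a good edge, fix one such edge. List the labels whose $z$-value, for a left vertex, or $\zeta$-value, for a right vertex, has modulus at least $s/2$ on that edge. Each list has at most $2G(2/s)^p$ members. For large $C$ the equations hold within $s/2$, so the labels $l,l'$ found above belong to the lists of the endpoints of $e$. Independent uniform choices from the lists satisfy an expected fraction at least $(2G)^{-C}$ of the edges.
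\end{proof}

\subsection{Sample centers}

\begin{theorem}\label{thm:hard}
Let $d\ge2$, and consider data with pairwise distinct sampling points that satisfy \eqref{eq:normal}.
\begin{enumerate}
\item[(i)] For every $A>0$, it is NP-hard to approximate $\min_{S^{\bx}}J$ within the factor $(\log n)^A$.
\item[(ii)] Let $\eta\in(0,1)$. Unless every problem in NP can be solved in quasi-polynomial time, no quasi-polynomial algorithm achieves the factor $2^{(\log n)^{1-\eta}}$.
\end{enumerate}
\end{theorem}
\begin{proof}
It suffices to treat $d=2$. Take $\mathrm A,g,k$ from Lemma~\ref{lem:linear}, with $m$ large.

{\em Step 1: a planar system.} We place unknowns $a_u$ at certain points $u\in\bZ^2$ with even coordinate sum, called sites. At certain points $w$ with odd coordinate sum, called probes, we impose for one or two directions $v$ the equation
\begin{equation}\label{eq:probe}
\sum_{u:\,|u-w|=1}v\cdot(u-w)\,a_u=g_{w,v}.
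\end{equation}
The right side is zero unless stated otherwise. Let $1\le i,j\le m$.
\begin{itemize}
\item Column $j$ consists of the $H=m^2+2m+2$ sites $(4j,2l)$, $-m^2\le l\le2m+1$. Probes of direction $(0,1)$ between consecutive sites force a common value $z_j$.
\item A site $(4j+2,4i+2)$ receives a copy of $z_j$ through a probe of direction $(1,0)$ at $(4j+1,4i+2)$.
\item Row $i$ consists of the sites $(2l+1,4i+1)$, $2\le l\le2m+1$. Probes of direction $(1,0)$ at $(4j,4i+1)$ set its first value to zero and carry its values across the columns.
\item The probe at $(4j+2,4i+1)$ has direction $(1,-\mathrm A_{ij})$, and so adds $\mathrm A_{ij}z_j$ to the value in row $i$.
\item The last probe $(4m+4,4i+1)$ has direction $(1,0)$ and right side $-g_i$.
\end{itemize}
There are $O(m^3)$ sites and probes, and $3m^2$ sites lie outside the columns. A solution $z$ as in the first part of Lemma~\ref{lem:linear} gives a solution of \eqref{eq:probe} with
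\begin{equation}\label{eq:yes}
|a_u|\le m,\qquad\|a\|_p^p\le4Hk.
\end{equation}
Conversely, let $a$ satisfy \eqref{eq:probe} within $\tau$, and let $z_j$ be its entry of least modulus in column $j$. Adding the errors along columns and rows gives
\begin{equation}\label{eq:no}
\|\mathrm Az-g\|_\infty\le Cm^3\tau,\qquad H\|z\|_p^p\le\|a\|_p^p.
\end{equation}

{\em Step 2: the data.} Dilating all points by an integer $\sqrt\gamma$ replaces the kernel by $q^{|x-t|^2}$, where $q=e^{-\gamma}$. Choose $\gamma$ so that $m^{-2C_3}\le q\le m^{-C_3}$, with a large constant $C_3$. Put
\[
r=q^2,\qquad\lambda=m^6,\qquad W=\lceil\lambda q^{-8}\rceil.
\]
Sample each site once, with label $0$. Sample each probe $w$ exactly $W$ times, with label $0$. For each direction $v$ at $w$, sample $w+rv$ exactly $W$ times, with label $2\gamma qr\,g_{w,v}$. Then $m\le n\le m^C$. With $\mu=\lambda/n$, condition \eqref{eq:normal} holds. The objective $\cJ=nJ$ is the sum of the squared residuals plus $\lambda$ times the coefficient cost. The link with Step 1 is the identity
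\begin{equation}\label{eq:grad}
\partial_vK(u,\cdot)(w)=2\gamma q\,v\cdot(u-w),\qquad|u-w|=1.
\end{equation}

{\em Step 3: value one implies $\min\cJ\le7\lambda Hk$.} Take $a$ as in \eqref{eq:yes}. Add coefficients at the probes so that the resulting function $f$ vanishes at every probe. The kernel matrix of the probes is $I+O(q^2)$ in the row-sum norm, so these coefficients exist and are $O(mq)$.

Other probes are at distance at least $\sqrt2$ from $w$, and nonadjacent sites are at distance at least $\sqrt5$. Hence \eqref{eq:probe} and \eqref{eq:grad} give $\partial_vf(w)=2\gamma qg_{w,v}+O(\gamma mq^3)$. Within distance $2r$ of $w$, the second derivatives of $f$ are $O(\gamma^2mq)$. The residual at $w+rv$ is therefore $O(\gamma^2mq^5)$.

These residuals contribute $O(\lambda\gamma^4m^5q^2)\le\lambda$ to $\cJ$. The residuals at the sites contribute $O(m^5)\le\lambda$. The coefficient cost is at most $4Hk+O(m^3(mq)^p)\le5Hk$. This proves the claim.

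{\em Step 4: if $\cJ(f)\le\lambda GHk$ with $1\le G\le m$, the value is at least $(2G)^{-C}$.} The coefficients of $f$ have cost at most $GHk\le m^5$, and hence $\ell^1$ norm at most $B:=m^{5/p}$. Each repeated sample has residual at most $(\lambda m^5/W)^{1/2}\le Bq^4$. The second derivatives of $f$ are $O(\gamma B)$ everywhere. The difference quotient between $w$ and $w+rv$ thus gives
\[
\partial_vf(w)=2\gamma qg_{w,v}+O(\gamma Bq^2).
\]
Every center is a sampling point. Apart from the sites adjacent to $w$, it lies either within $2r$ of $w$ or at distance at least $\sqrt2-2r$. In both cases the gradient of its kernel function at $w$ is $O(\gamma q^2)$. By \eqref{eq:grad}, the coefficients at the sites satisfy \eqref{eq:probe} within $O(Bq)$. For large $C_3$, the claim follows from \eqref{eq:no} and Lemma~\ref{lem:linear}.

{\em Step 5.} Replace the sampling points by pairwise distinct rational points, and the labels by rational numbers, moving each by at most $n^{-C}$. For large $C$, this changes $\cJ$ by at most one on coefficient vectors of $\ell^1$ norm at most $B$. Steps 3 and 4 then leave a gap of at least $G/8$ between instances of value one and instances of value below $(2G)^{-C}$. Since $\log n$ and $\log m$ are comparable and $A,\eta$ are arbitrary, (H1) and (H2) give the theorem.
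\end{proof}

The plane is needed: on the line there is a quasi-polynomial algorithm with no loss of a factor.

\begin{proposition}
For $d=1$, the minimum of $J$ over $S^{\bx}$ can be found within $\delta$ in time $\exp(C(\log Z)^C)$, with the notation and the loss assumptions of Corollary~\ref{cor:reg}.
\end{proposition}
\begin{proof}
Put $B=\mu^{-1/p}$, and cut the line into intervals of length $\Lambda=\lceil C\log Z\rceil$. On each interval containing samples, apply the last assertion of Lemma~\ref{lem:sparse} to the coefficients of a minimizer. Then round as in the proof of Theorem~\ref{thm:main}(ii). The centers remain sampling points, and $J$ increases negligibly. Each interval is left with an explicit list of $\exp(C\Lambda^C)$ candidates of $\ell^1$ norm at most $B$. Up to an error $nBe^{-\Lambda^2}$, the value at a sample depends only on the candidates for its own interval and the two adjacent ones. Dynamic programming from left to right finds the best choice.
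\end{proof}

\subsection{Exact minimization with free centers}

\begin{proposition}\label{prop:exact}
For $d\ge2$ there is $C$ such that computing $\inf_{B_p}J$ within $n^{-C}$ is NP-hard. Hence, unless ${\rm P}={\rm NP}$, the time for $\beta=1+\varepsilon$ in Corollary~\ref{cor:reg} cannot be polynomial in $Z$ and $1/\varepsilon$.
\end{proposition}
\begin{proof}
The independence number is NP-hard to compute for planar graphs of degree at most three \cite{GJ}. As in \cite{CCJ}, draw such a graph on a grid of polynomial size \cite{Valiant}. Dilate the drawing by $30$ and subdivide its edges into unit steps. In the middle of one straight piece of each edge, replace $21$ steps by $20$ equal steps. Each edge now has an even number of new vertices, so the independence number changes by a known amount. Call the vertices $x_1,\dots,x_n$. Adjacent vertices, written $j\sim k$, are at distance $1$ or $1.05$. Other pairs are at distance at least $\sqrt2$.

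Use the kernel $q^{|x-t|^2}$ with $q=e^{-\gamma}$ and $n^{-2C_4}\le q\le n^{-C_4}$, for a large constant $C_4$. The notation $\widetilde O$ hides factors $n^Cq^{-o(1)}$, with $C$ independent of $C_4$. Put $K_{jk}=K(x_j,x_k)$ and
\[
\lambda=\frac1{1-p},\qquad y_*=\frac{1+\lambda}2,\qquad
\eta_j=q^{6/5}-y_*\sum_{k\sim j}K_{jk},\qquad y_j=y_*+\eta_j.
\]
Let $\cJ(f)=\sum_j(f(x_j)-y_j)^2+\lambda\|f\|_{B_p}^p$ and $F(u)=u^2-2y_*u+\lambda|u|^p$. For $u>0$, the function $F(u)/u$ has a positive second derivative and a double zero at $1$. Hence $F(u)\ge c|u|$ for $u\le1/2$, and $F(u)\ge c(u-1)^2$ for $u>1/2$.

Suppose that $\cJ(Ta)\le\cJ(0)$, so that $\|a\|_p\le n^C$. Split $a=\sum_ja^j$ by assigning each center to a nearest sample. Put
\[
u_j=Ta^j(x_j),\qquad e_j=Ta(x_j)-u_j,\qquad
E=\sum_j\bigl[F(u_j)+\lambda(\|a^j\|_p^p-|u_j|^p)\bigr].
\]
Both terms in each bracket are nonnegative, and
\begin{equation}\label{eq:energy}
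\cJ(Ta)-\cJ(0)=E+\sum_j\bigl[2(u_j-y_j)e_j+e_j^2-2\eta_ju_j\bigr].
\end{equation}
Thus $E=\widetilde O(q+\max_j|e_j|)$. Also, $\|a^j\|_1\le\|a^j\|_p\le|u_j|+\widetilde O(E)$.

Let $s_j$ be the indicator of $u_j>1/2$. If $s_j=0$, then $\|a^j\|_1=\widetilde O(E)$. If $s_j=1$, then $u_j=1+\widetilde O(\sqrt E)$ and
\[
\sum_t|a^j_t|\bigl(1-{\rm sign}(a^j_t)K(t,x_j)\bigr)=\|a^j\|_1-u_j=\widetilde O(E).
\]
In this case the coefficients that are negative, or have $\gamma|t-x_j|^2>1$, have total mass $\widetilde O(E)$. The others have mass $1+\widetilde O(\sqrt E)$ and second moment $\widetilde O(E)$ about $x_j$. For $k\ne j$, we have $K(t,x_k)\le q^{1/4}$ on the support of $a^j$, and $\nabla_tK(t,x_k)=\widetilde O(q)$ when $\gamma|t-x_j|^2\le1$. Consequently,
\[
e_k=\sum_{j\sim k}s_jK_{jk}+\widetilde O(q^2+q\sqrt E+q^{1/4}E).
\]
It follows that $E=\widetilde O(q+q^{1/4}E)$, and hence $E=\widetilde O(q)$ for large $C_4$. Substituting in \eqref{eq:energy} gives
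\[
\cJ(Ta)-\cJ(0)\ge4\sum_{\{j,k\}:\,j\sim k}K_{jk}s_js_k-2q^{6/5}\sum_js_j-\widetilde O(q^{5/4}).
\]
For every $s\in\{0,1\}^n$, the function $\sum_js_jK(x_j,\cdot)$ attains the main term up to $\widetilde O(q^2)$. Since $K_{jk}>q^{6/5}$ on edges, the minimum of the main term is $-2q^{6/5}$ times the independence number. Knowing $\inf\cJ$ within $q^{6/5}/2$ therefore determines that number. Finally, round the labels to accuracy $q^2$ and scale them into $[-1,1]$, which changes $\lambda$ by a constant factor.
\end{proof}

\section{Learning Rates}

This section shows that the polylogarithmic factor in Corollary~\ref{cor:reg} is statistically harmless. Assume (A1)--(A3) with $0<p<1$. Fix any design $x_1,\dots,x_n$, and let
\[
y_j=f_*(x_j)+\xi_j,\qquad\|f_*\|_{B_p}\le1,
\]
with independent standard normal $\xi_j$. Write $(f,g)_n=n^{-1}\sum_jf(x_j)g(x_j)$, and let $\|\cdot\|_n$ be the associated norm.

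Let $\hat f$ be the output of the polynomial-time algorithm for the square loss, with
\[
\mu=\delta=C_5\,n^{-2/(2+p)}(\log n)^d
\]
and a large constant $C_5$. To meet \eqref{eq:loss}, divide the objective by $n^2$, and return zero if some $|y_j|>n$. The factor $\beta$ is then $O((\log n)^\kappa)$. The upper bound below uses Maurey's rounding argument. For general designs, see \cite{RWY} for rates on $\ell^p$ balls and \cite{ZWJ} for lower bounds on $\ell^1$ regularization.

\begin{theorem}\label{thm:rate}
For all large $n$ the following statements hold.
\begin{enumerate}
\item[(i)] For every design and every $f_*$, with probability at least $1-1/n$,
\[
\|\hat f-f_*\|_n^2\le Cn^{-2/(2+p)}(\log n)^{d+\kappa}.
\]
\item[(ii)] For some design, every estimator $\tilde f$ has $\sup_{f_*}\mathbb E\|\tilde f-f_*\|_n^2\ge cn^{-2/(2+p)}$.
\item[(iii)] For some design and some $f_*$, with probability at least $1/2$, every minimizer of $\|Ta-y\|_n^2+\lambda\|a\|_1$ has $\|Ta-f_*\|_n^2\ge cn^{-2/3}$. This holds for all $\lambda>0$ simultaneously, with either free or sample centers.
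\end{enumerate}
\end{theorem}
\begin{proof}
(i) Work on the event $\|\xi\|_n\le2$, whose complement has probability at most $e^{-cn}$. Write $g=\hat f-f_*=Ta$. By \eqref{eq:relaxed},
\begin{equation}\label{eq:basic}
\|g\|_n^2+\mu\|\hat f\|_{B_p}^p\le2(\xi,g)_n+(\beta+1)\mu,
\end{equation}
and $\|a\|_1\le n^C$. Put $s=n^{-1/(2+p)}$ and $\omega=1/(ns^2)$.

Call a cube of the unit grid heavy if it contains a point $t$ with $\|K(t,\cdot)\|_n^2>\omega$. By (A1), the suprema of $\|K(t,\cdot)\|_n^2$ over the cubes sum to at most $C$. So there are at most $C/\omega$ heavy cubes. By \eqref{eq:rank}, the kernel functions centered in them lie within any prescribed distance $n^{-C}$ of a fixed subspace $Y\subseteq\bR^n$ of dimension $O(\omega^{-1}(\log n)^d)$.

Delete the remaining centers that are farther than $n^C$ from all samples. Round the others, within their cubes, to a fixed set $\Gamma$ of polynomial size. We obtain $g'=g_0+Ta'$, with $g_0\in Y$ and $a'$ supported on $\Gamma$, such that
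\[
\|g-g'\|_n\le1/n,\qquad\|a'\|_p\le\|a\|_p,\qquad\|K(t,\cdot)\|_n^2\le\omega\quad(t\in\Gamma).
\]
The chi-square tail bound and a union bound show that, with probability at least $1-1/(2n)$,
\begin{equation}\label{eq:chi}
2(\xi,\tilde g)_n\le\tfrac14\|\tilde g\|_n^2+\frac Cn\bigl(\dim Y+(k+1)\log n\bigr)
\end{equation}
for all $k\ge0$ and all $\tilde g$ in the span of $Y$ and $k$ kernel functions centered in $\Gamma$.

Independently replace each $a'_t$ with $|a'_t|<s$ by $s\,{\rm sign}(a'_t)$ with probability $|a'_t|/s$, and by zero otherwise. The resulting function $\tilde g$ has mean $g'$, and
\[
\mathbb Ek\le s^{-p}\|a\|_p^p,\qquad\mathbb E\|\tilde g-g'\|_n^2\le\omega s^{2-p}\|a\|_p^p .
\]
The numbers $s^{-p}/n$, $\omega s^{2-p}$, and $1/(n\omega)$ all equal $n^{-2/(2+p)}$. Averaging \eqref{eq:chi} over the rounding therefore gives, for large $C_5$,
\[
2(\xi,g)_n\le\tfrac12\|g\|_n^2+\mu(1+\|a\|_p^p).
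\]
Since $\|a\|_p^p\le\|\hat f\|_{B_p}^p+1$, inequality \eqref{eq:basic} yields $\|g\|_n^2\le2(\beta+3)\mu$.

(ii) Distribute the samples as evenly as possible over $m=\lceil n^{p/(2+p)}\rceil$ points $z_k$, so far apart that their kernel matrix has eigenvalues in $[1/2,2]$. The functions $m^{-1/p}\sum_k\pm K(z_k,\cdot)$ have quasi-norm one. The squared distance between two of them is comparable to $m^{-1-2/p}$, and thus to $1/n$, times the Hamming distance of their signs. Neighboring sign patterns therefore give observations with bounded Kullback--Leibler divergence. Assouad's lemma \cite{Tsybakov} gives a risk of at least $cm/n$.

(iii) Let $m=\lceil n^{1/3}\rceil$. Put $m$ samples at $z_0$, distribute the others evenly over $z_1,\dots,z_m$, and take $f_*=K(z_0,\cdot)$. Let $\omega_k$ be the fraction of the samples at $z_k$, and $\bar y_k$ their mean label.

For fixed $n$, let the mutual distances of the $z_k$ tend to infinity. The least $\ell^1$ coefficient norm that produces values $v_k$ at $z_k$ is then $(1+o(1))\sum_k|v_k|$, for either choice of centers. The optimal objective is at most $\|y\|_n^2$. By strong convexity, the fitted values thus approach, uniformly in $\lambda$, the soft thresholding of $\bar y_k$ at the level $\lambda/(2\omega_k)$.

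If $\lambda\ge4\omega_0$, the thresholded value at $z_0$ is zero as soon as $|\bar y_0|\le2$. The error is then at least $\omega_0\ge n^{-2/3}$. If $\lambda<4\omega_0$, the thresholds at $z_1,\dots,z_m$ are at most $Cn^{-1/3}$. This is the order of the standard deviation of $\bar y_k$, so a fixed fraction of these means exceed $(C+1)n^{-1/3}$. The error is then at least $cn^{-2/3}$. Both events are independent of the choice of $\lambda$ and have probability tending to one. Sufficiently large finite distances give the assertion.
\end{proof}

\end{document}
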